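\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\Large\textbf{Time-Uniform Robustness of Smoothing and the\\[3pt] Critical Tolerance of Approximate Bayesian Computation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider filtering and smoothing in hidden Markov models when the model used for computation only approximates the one that generated the data, as in Approximate Bayesian Computation (ABC). For every ergodic signal with nondegenerate observations, we prove that the expected total variation error of each filtering and smoothing marginal up to time $n$ is $\mathcal{O}(\sqrt{\kappa/r(n)})$. Here $\kappa$ is the relative entropy per step between the models and $r(n)$ is the exponential rate at which the signal mixes over lags up to $n$. For geometrically ergodic signals the bound is uniform in time. It gives an ABC error of $\mathcal{O}(n\epsilon)$ for additive functionals, or $\mathcal{O}(n\epsilon^2)$ for a centred kernel, without compactness or strong mixing. For every other ergodic signal, uniformity in time fails in the worst case over observation models, and there is a sharp threshold where the relative entropy per observation equals $r(n)$. Over a class of Gaussian observation models, ABC smoothing is consistent below the tolerance $(4r(n))^{1/4}$ and inconsistent above it.
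\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) consists of an unobserved Markov chain $\{X_n\}$, the signal, with kernel $f$, and observations $\{Y_n\}$ which, given the signal, are independent with densities $g(X_n,\cdot)$. Throughout, the signal is stationary with invariant law $\pi$, and all spaces are standard Borel. The objects of interest are
$$
\Pi_{p|n}=\PP(X_p\in\cdot\,|\,Y_{0:n}),\qquad 0\le p\le n .
$$
The case $p=n$ is the filter. Together these marginals determine the smoothed additive functionals $\EE[\mathcal{V}_n(X_{0:n})|Y_{0:n}]$, where $\mathcal{V}_n(x_{0:n})=\sum_{p=0}^nv_p(x_p)$.

If $g$ can be simulated but not evaluated, ABC replaces it by its convolution with a kernel of width $\epsilon$ \cite{jasra,dean}. Martin et al.\ \cite{martin} proved that this changes a smoothed additive functional by $\mathcal{O}(n\epsilon)$, for every data record, if $f$ and $g$ are bounded above and away from zero. The tolerance can then be chosen without regard to the length of the series. As they point out, those conditions essentially require compact spaces. They exclude, for instance, stochastic volatility with stable noise, a standard application of ABC. We answer two questions that this leaves open:
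\begin{enumerate}
\item for which signals can the tolerance be chosen independently of $n$?
\item for the remaining signals, how fast must it decrease with $n$?
\end{enumerate}

The first question is a case of an older one, the robustness of nonlinear filters over an infinite horizon. Time-uniform rates are known under mixing conditions on the kernels \cite{legland,chigansky}, and so are linear bounds for approximate additive smoothing \cite{gloaguen,chagneux}. Non-compact spaces are treated in \cite{kleptsyna} under local mixing and recurrence conditions, for uniformly small perturbations; see also \cite{gonzalez} for recent work on misspecified filters. The ergodic approach of \cite{budhiraja,vh1} needs much less mixing, but it gives convergence in time average, without a rate, and requires tightness of the approximate filter. The exact filter is stable for every ergodic signal with nondegenerate observations \cite{vh2}, so one might expect robustness to hold in the same generality. It does not. We are not aware of an earlier time-uniform rate under geometric ergodicity alone, or of a matching necessary condition.

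The contributions of this article are:
\begin{itemize}
\item a bound on the error of every filtering and smoothing marginal, for any ergodic signal, with both $f$ and $g$ allowed to be wrong (Theorem \ref{th:main});
\item a proof that geometric ergodicity is necessary and sufficient for the ABC error to be small uniformly in time and over a class of observation models, together with the critical tolerance, including its constant, for every other ergodic signal (Corollary \ref{cor:threshold});
\item a single ergodic HMM in which the ABC error remains of order $n$ at arbitrarily small tolerances (Proposition \ref{prop:fixed}).
\end{itemize}
Unlike the bound in \cite{martin}, ours are averaged over data drawn from the true model. They concern the approximation of the model, and not the Monte Carlo error of an algorithm.

The threshold has a simple explanation. Suppose the approximation loses $\kappa$ in log-likelihood per observation at typical states, and nothing in some rare region. A stay of length $\ell$ in that region has prior probability about $\beta(\ell)$, the mixing coefficient of the signal, and gains a factor $e^{\kappa\ell}$. The approximate posterior moves there as soon as $\beta(\ell)e^{\kappa\ell}$ is large for some $\ell\le n$. The main work is to show that nothing else can go wrong. For this we exchange the true path with a draw from the approximate posterior between two common regenerations. The exchange is in the spirit of the disagreement argument of van den Berg \cite{berg}, and the regenerations come from Nummelin splitting \cite{nummelin}. We combine these with a change of measure confined to a window around the exchanged piece, so that the cost depends on the length of that piece and not on $n$.

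Section \ref{sec:abc} describes the approximation and bounds its error. Section \ref{sec:crit} identifies the critical tolerance, and Section \ref{sec:summary} concludes. All proofs are given in the appendices.

\subsection{Notations}

We write $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$, $\KL(\mu\|\nu)$ for relative entropy, $\|\cdot\|$ for the supremum norm and $\II_A$ for an indicator. For a measure $\mu$, $\mu(h;B)=\int_Bh\,d\mu$. Intervals of times are intervals of integers, and $|W|$ is the number of points in $W$. The constants $c,C\in(0,\infty)$ may change from line to line.

\section{ABC Approximation}\label{sec:abc}

\subsection{ABC Smoothing Approximation}

Let $\PP$ be the law of the \emph{true} model $(\pi,f,g)$. Let $\widetilde\PP$ be the law of a second stationary HMM $(\tilde\pi,\tilde f,\tilde g)$, the \emph{working} model, with smoothing marginals $\widetilde\Pi_{p|n}$. The working model of ABC, for observations in $\mathbb{R}^d$ and a probability density $\phi$, has $\tilde\pi=\pi$, $\tilde f=f$ and
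$$
\tilde g(x,y)=g^\epsilon(x,y)=\int g(x,y+\epsilon u)\phi(u)\,du .
$$
Both smooth kernels and normalized indicators are allowed. We write $\EE^\epsilon$ for expectation under this model. The error up to time $n$ is
$$
e_n=\max_{0\le p\le k\le n}\EE\,\|\Pi_{p|k}-\widetilde\Pi_{p|k}\|_{TV},
$$
where the data have their true law. The models are compared through
$$
\kappa=\KL\big(\PP((X_0,Y_0,X_1,Y_1)\in\cdot)\,\big\|\,\widetilde\PP((X_0,Y_0,X_1,Y_1)\in\cdot)\big).
$$
When the signals agree, $\kappa=2\int\KL(g(x,\cdot)\|\tilde g(x,\cdot))\pi(dx)$. If $\kappa<\infty$, then $\PP\ll\widetilde\PP$ on finite time intervals, so that $\widetilde\Pi_{p|k}$ is defined $\PP$-almost surely.

\subsection{ABC Error}

The assumption below is placed on the working model only. Let $\Psi$ be the working law of $(X_0,Y_0)$, let $q$ be that of $Y_0$, and put $\Psi_0=\tilde\pi\otimes q$.
\begin{itemize}
\item[(\textbf{A1})]
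\begin{enumerate}
\item The signal is ergodic: as $\ell\to\infty$,
$$\beta(\ell):=\int\|\tilde f^\ell(x,\cdot)-\tilde\pi\|_{TV}\,\tilde\pi(dx)\to0 .$$
\item The observations are nondegenerate: as $t\to\infty$,
$$\omega(t):=\sup_B\max\{\Psi(B)-t\Psi_0(B),\ \Psi_0(B)-t\Psi(B)\}\to0 .$$
\end{enumerate}
\end{itemize}
The first condition holds for every aperiodic positive Harris chain. The second says that $\Psi$ and $\Psi_0$ are equivalent, and holds whenever $\tilde g>0$. Passing the observations through a Markov kernel cannot increase $\omega$. So if the true model satisfies (A1), then so do all its ABC approximations, with the same $\beta$ and with one bound on $\omega$.

Define
\begin{equation}\label{eq:r}
r(n)=\min\Big\{1,\ \min_{1\le\ell\le n}\frac{1+\log(1/\beta(\ell))}{\ell}\Big\},
\end{equation}
the largest $r\le1$ such that $\beta(\ell)\le e^{1-r\ell}$ for all $\ell\le n$. We have $\inf_nr(n)>0$ exactly when $\beta$ decays exponentially, which is equivalent to geometric ergodicity \cite{nt}. Otherwise $r(n)\downarrow0$.

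\subsubsection{Result}

The next two statements are proved in Appendix \ref{app:error}.

\begin{theorem}\label{th:main}
Assume (A1) and let $m\ge1$ satisfy $\beta(m)\le1/400$. There is a $C<\infty$, depending only on $m$ and on an upper bound for $\omega$ that tends to zero, such that for every stationary true model and every $n\ge1$,
$$
e_n\le C\sqrt{\kappa/r(n)} .
$$
In particular, if the working signal is geometrically ergodic, then $\sup_ne_n=\mathcal{O}(\sqrt\kappa)$.
\end{theorem}

\begin{cor}\label{cor:abc}
Let the true model satisfy (A1) with a geometrically ergodic signal, and let $\int|u|^2e^{|u|}\phi(u)du<\infty$. Suppose that $|\nabla_y\log g(x,y)|\le a(x)$ with $\pi(a^2)<\infty$. Then there is a $C<\infty$ such that, for all $\epsilon>0$ and $n\ge1$, $e_n\le C\epsilon$ and
$$
\EE\,\big|\EE[\mathcal{V}_n(X_{0:n})|Y_{0:n}]-\EE^\epsilon[\mathcal{V}_n(X_{0:n})|Y_{0:n}]\big|\le C\epsilon\sum_{p=0}^n\|v_p\| .
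$$
If also $\phi$ has mean zero, $\|\nabla_y^2\log g(x,y)\|\le a(x)^2$ and $\pi(a^4)<\infty$, then both bounds hold with $\epsilon^2$ in place of $\epsilon$.
\end{cor}

\begin{rem}
Let $X_n$ be a stationary Gaussian autoregression and $Y_n=e^{X_n/2}S_n$, with $S_n$ i.i.d.\ symmetric stable of index in $(0,2)$. The log-density of $S_n$ has bounded first and second derivatives, so we may take $a(x)=Ce^{-x/2}$. With a Gaussian or centred indicator kernel, the ABC filter and smoother therefore have error $\mathcal{O}(\epsilon^2)$ uniformly in time. This holds for every value of the parameters with a stationary signal.
\end{rem}

\begin{rem}
The order $\sqrt\kappa$ cannot be improved. If the $X_n$ are independent random signs, $g(x,\cdot)=\mathcal{N}(x,1)$ and $\phi$ is standard normal, then ABC changes the posterior log-odds from $2y$ to $2y/(1+\epsilon^2)$, while $\kappa\asymp\epsilon^4$. Functionals with terms $v_p(x_{p-1},x_p)$ are covered by applying the results to the chain $(X_{p-1},X_p)$.
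\end{rem}

\section{The Critical Tolerance}\label{sec:crit}

\subsection{Set-Up}

We now fix an ergodic signal, shared by the two models, and ask whether the factor $r(n)$ in Theorem \ref{th:main} is needed. To obtain an exact constant we use the R\'enyi divergence of order $1+\alpha$,
$$
\kappa_\alpha=\sup_x\frac1\alpha\log\int g(x,y)^{1+\alpha}\,\tilde g(x,y)^{-\alpha}\,dy,\qquad\alpha>0,
$$
which bounds the relative entropy per observation from above.

The converse is proved in a very regular class of models. Let $\mathcal{G}$ consist of the densities
$$
g(x,\cdot)=\mathcal{N}(0,\sigma^2(x)),\qquad\sigma^2\text{ measurable with values in }[1,2],
$$
and let $\phi$ be standard normal, so that ABC replaces $\sigma^2$ by $\tilde\sigma^2=\sigma^2+\epsilon^2$. Write $\mathcal{E}(n,\epsilon)$ for the supremum of $e_n$ over $\mathcal{G}$, and set
$$
\epsilon_c(n)=(4r(n))^{1/4}.
$$

\subsection{Result}

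The proofs for this section are in Appendix \ref{app:crit}. The first theorem applies to general observation models.

\begin{theorem}\label{th:below}
Let the signal be ergodic but not geometrically ergodic. Let $g$ and $\tilde g$ depend on $n$, with (A1) holding for one bound on $\omega$. If $\limsup_n\kappa_\alpha/r(n)<1$ for some $\alpha>0$, then $e_n\to0$.
\end{theorem}

\begin{theorem}\label{th:above}
Let the signal be ergodic but not geometrically ergodic, and let $\epsilon_n\in(0,1]$ satisfy $\epsilon_n/\epsilon_c(n)\to t\in(1,\infty]$. For every $\delta>0$ there is a set $A$ with the following property. For all large $n$, the model with $\sigma^2=1+\epsilon_n^2\II_{A^c}$ and the functional with $v_p=\II_A$ satisfy, for some $k\le n$,
$$
\EE\Big[\EE^{\epsilon_n}[\mathcal{V}_k(X_{0:k})|Y_{0:k}]-\EE[\mathcal{V}_k(X_{0:k})|Y_{0:k}]\Big]\ge(1-t^{-2}-\delta)(k+1).
$$
\end{theorem}

\begin{cor}\label{cor:threshold}
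For every ergodic signal, exactly one of the following holds.
\begin{enumerate}
\item The signal is geometrically ergodic, and $\sup_n\mathcal{E}(n,\epsilon)\le C\epsilon^2$ for all $\epsilon>0$.
\item The signal is not geometrically ergodic, and $\mathcal{E}(n,\epsilon)\to1$ as $n\to\infty$ for each fixed $\epsilon\in(0,1]$. Moreover, if $\epsilon_n\in(0,1]$ and $\epsilon_n/\epsilon_c(n)\to t$, then
$$
\lim_n\mathcal{E}(n,\epsilon_n)=0\quad\text{if }t<1,\qquad\qquad\liminf_n\mathcal{E}(n,\epsilon_n)\ge1-t^{-2}\quad\text{if }t>1 .
$$
\end{enumerate}
\end{cor}

\begin{rem}
If $\log(1/\beta(\ell))\sim c\ell^\gamma$ with $0<\gamma<1$, then $\epsilon_c(n)\sim(4c)^{1/4}n^{-(1-\gamma)/4}$. If $\beta(\ell)=\ell^{-a+o(1)}$ with $a>0$, then $\epsilon_c(n)\sim(4a\log n/n)^{1/4}$. Pinsker's inequality, which ignores the dynamics, gives consistency only for $\epsilon=o(n^{-1/4})$. Above the threshold the error belongs to the ABC target itself, so a consistent particle approximation of that target inherits it.
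\end{rem}

The observation model in Theorem \ref{th:above} depends on the tolerance. The failure also occurs in one fixed model.

\begin{prop}\label{prop:fixed}
For every $\delta>0$ there are an ergodic signal on a countable space, with strictly positive transition matrix, a density $g\in\mathcal{G}$, a set $A$ with $\pi(A)\le\delta$, and tolerances $\epsilon_i\to0$, such that
$$
\lim_{i\to\infty}\ \liminf_{n\to\infty}\ \frac1{n+1}\,\EE\Big[\EE^{\epsilon_i}\Big[\sum_{p=0}^n\II_A(X_p)\,\Big|\,Y_{0:n}\Big]\Big]=1 .
$$
For the exact smoother the same average equals $\pi(A)$.
\end{prop}

\section{Summary}\label{sec:summary}

The robustness of filtering and smoothing over a horizon $n$ is decided by comparing two numbers: the relative entropy per observation of the approximation, and the mixing rate $r(n)$ of the signal. For ABC, the strong mixing condition of \cite{martin} can be replaced by geometric ergodicity when errors are averaged over the data, and no weaker condition on the signal suffices uniformly over observation models. We have not determined the behaviour at $t=1$, or the exact limiting error for $1<t<\infty$. Time-inhomogeneous signals and the Monte Carlo part of the error are also not treated here.

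\appendix

\section{ABC Error}\label{app:error}

We first introduce the construction on which both upper bounds rest. Fix $\eta\in(0,1/10]$ and $m$ with $\beta(m)\le\eta/40$, and put $M=2m$. Lemma \ref{lem:split}, applied to the working model, provides a function $s$ with values in $[0,1]$ and a constant $s_*>0$.

Fix $0\le p\le k\le n$. \emph{Block} $i$ is the interval $[p+(i-1)M,\,p+iM]$, and only blocks contained in $[0,k]$ are used. Given a path $(X,Y)$, put
$$
s_i=s\big(X_{p+(i-1)M},\,Y_{p+(i-1)M+1:p+iM},\,X_{p+iM}\big).
$$
The block is \emph{bad} if $s_i<s_*$ and \emph{good} otherwise. Attach to the path conditionally independent coins $\zeta_i\in\{0,1\}$ with success probabilities $s_i$.

Under $\bQ$, let $Y=Y_{0:k}$ have its working law and, given $Y$, let $(X,\zeta)$ and $(X',\zeta')$ be independent draws from the working conditional law. Block $i$ is a \emph{cut} if $\zeta_i=\zeta_i'=1$. Let $i^+$ be the smallest cut with $i\ge1$ and $i^-$ the largest with $i\le0$, with $i^\pm=\pm\infty$ if there is none. The \emph{segment} and its \emph{hull} are
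$$
S=[p+i^-M,\ p+(i^+-1)M]\cap[0,k],\qquad\bar S=[p+(i^--1)M,\ p+i^+M]\cap[0,k].
$$

For an interval $W$, let $\Lambda_W$ be the log-density of the true law of $(X_t,Y_t)_{t\in W}$ with respect to its working law. Put $\bP=e^{\Lambda_{[0,k]}}\bQ$. Under $\bP$, the pair $(X,Y)$ follows the true model and $X'$ is drawn from the working smoother given $Y$. Hence
\begin{equation}\label{eq:dual}
\EE\|\Pi_{p|k}-\widetilde\Pi_{p|k}\|_{TV}=\sup_v\bP(\Phi),\qquad\Phi=v(X_p,Y)-v(X'_p,Y),
\end{equation}
where $v$ ranges over measurable functions with values in $[0,1]$. For $W=[a,b]\subseteq[0,k]$, define
$$
\bQ_W=D_W\bQ,\qquad D_W=\exp\{(\Lambda_{[0,a]}-\Lambda_{[a,a]})+(\Lambda_{[b,k]}-\Lambda_{[b,b]})\},
$$
reading a bracket as zero when its second term is $-\infty$. By the Markov property, $\bQ_W$ is a probability under which $(X_t,Y_t)_{t\in W}$ has its working law, and $\bP=e^{\Lambda_W}\bQ_W$. Under both $\bP$ and $\bQ_W$, the coins remain independent given $(X,X',Y)$, with the stated probabilities.

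Let $B$ be an event determined by $(i^-,i^+)$ on which $\bar S\subseteq W$. Lemma \ref{lem:swap} shows that $\bQ_W(\Phi;B)=0$, so
\begin{equation}\label{eq:key}
\bP(\Phi;B)=\bQ_W\big(\Phi\,(e^{\Lambda_W}-1);B\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\eta=1/10$, write $r=r(n)$, and assume $\kappa<\infty$. Constants depend only on $m$ and the bound on $\omega$. For $j\ge0$ put $\ell_j=2^jM$ and $W_j=[p-\ell_j,p+\ell_j]\cap[0,k]$. Let $B_j$ be the event that $j$ is the least index with $\bar S\subseteq W_j$.

\emph{Step 1: long segments are unlikely under $\bQ_{W_j}$.} We have $\beta(iM)\le e^{1-ri}$ for $i\le n/M$. So Lemma \ref{lem:renewal} applies with $\lambda$ a small universal multiple of $r$. By \eqref{eq:bad}, for $N\le n/M$,
\begin{equation}\label{eq:third}
\widetilde\PP(\text{at least $N/3$ of $N$ consecutive blocks are bad})\le Ce^{-crN}.
\end{equation}
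Let $j\ge1$ and $N=2^{j-1}$. On $B_j$, either the $N$ blocks to the right of $p$ or the $N$ blocks to its left lie in $[0,k]$ and contain no cut. They then lie in $S$. On either of these two events, one of three things happens among those blocks: at least $N/3$ are bad for $X$, at least $N/3$ are bad for $X'$, or at least $N/3$ are good for both. Under $\bQ_{W_j}$ the first case is bounded by \eqref{eq:third}. The second has the same probability as the first, by Lemma \ref{lem:swap}. The third has probability at most $(1-s_*^2)^{N/3}$, since there is no cut. Therefore, for all $j\ge0$,
\begin{equation}\label{eq:Bj}
\bQ_{W_j}(B_j)\le Ce^{-c_1r2^j}.
\end{equation}

\emph{Step 2: moderate likelihood ratios.} Put $\tau=c_1r/(2M)$ and $F_j=\{\Lambda_{W_j}\le\tau\ell_j+3\}$. On $F_j$,
$$
|e^{\Lambda_{W_j}}-1|\le Ce^{c_1r2^j/4}\,|e^{\Lambda_{W_j}/2}-1| .
$$
The squared Hellinger distance is at most the relative entropy, so $\bQ_W((e^{\Lambda_W/2}-1)^2)\le|W|\kappa$. Off $F_j$ we use $|e^{\Lambda_{W_j}}-1|\le e^{\Lambda_{W_j}}$. Then \eqref{eq:key}, \eqref{eq:Bj} and the Cauchy--Schwarz inequality give
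\begin{equation}\label{eq:sum}
\bP(\Phi)\le C\sum_{j\ge0}\sqrt{2^j\kappa}\,e^{-c_1r2^j/4}+\sum_{j\ge0}\bP(B_j\cap F_j^c)\le C\sqrt{\kappa/r}+\PP\Big(\bigcup_jF_j^c\Big).
\end{equation}

\emph{Step 3: large likelihood ratios.} Extend the true model to a stationary process on $\mathbb{Z}$. Write $\Lambda_{[a,b]}=L'_a+\sum_{a<t\le b}L_t$, where $L_t$ is the log-ratio of the transition kernels of $(X,Y)$ and $L'_a=\Lambda_{[a,a]}$. Both have mean at most $\kappa$. Let $U_t=2(1-e^{-L_t/2})\le L_t$, and let $H_t$ be its conditional mean given the past. Then $H_t\ge0$ is the squared Hellinger distance between the two kernels, so $\EE H_t\le\kappa$ and $\EE U_t^2\le4\kappa$. Thus
$$
L_t=(U_t-H_t)+\xi_t,\qquad\xi_t\ge0,\qquad\EE\xi_t\le\kappa,
$$
where $\{U_t-H_t\}$ are martingale differences and $\{\xi_t\}$ is stationary. On $F_j^c$, one of the three resulting parts of $\Lambda_{W_j}$ exceeds $\tau\ell_j/3+1$.

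For the martingale part, Chebyshev's inequality bounds the probability that this occurs for some $j$ by
$$
\sum_j\frac{8\kappa\ell_j}{(\tau\ell_j/3+1)^2}\le\frac{C\kappa}\tau .
$$
For the sum of the $\xi_t$, the maximal ergodic inequality, applied on each side of $p$, gives $12\kappa/\tau$. Finally, $x\le e(x+e^{-x}-1)$ for $x\ge1$ and $\EE e^{-L_0'}\le1$, so
$$
\sum_j\PP(L_0'>\tau\ell_j/3+1)\le\frac3\tau\,\EE[L_0';L_0'>1]\le\frac{3e\kappa}{\tau}.
$$
With \eqref{eq:dual} and \eqref{eq:sum} we obtain $e_n\le C\sqrt{\kappa/r}+C\kappa/r$. Since $e_n\le1$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:abc}]
It suffices to bound $\kappa$. Fix $x$, let $U\sim\phi$, and put $z=\epsilon a(x)$ and $\Delta=\log g(x,y+\epsilon U)-\log g(x,y)$, so that $|\Delta|\le z|U|$. By Jensen's inequality, $g^\epsilon/g\ge e^{-z\EE|U|}$. Hence $\KL(g(x,\cdot)\|g^\epsilon(x,\cdot))\le z\EE|U|$, which we use for $z\ge1$.

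For $z\le1$, the function $w=g^\epsilon/g-1=\EE e^\Delta-1$ satisfies $|w|\le Cz$. Under the additional hypotheses $|\EE\Delta|\le Cz^2$, and so $|w|\le Cz^2$. The relative entropy is at most $\int g\,w^2/(1+w)\,dy$, and $1+w\ge e^{-\EE|U|}$. Therefore $\kappa\le C\epsilon^2\pi(a^2)$ in the first case and $\kappa\le C\epsilon^4\pi(a^4)$ in the second.
\end{proof}

\subsection{Technical Results}

Lemmas \ref{lem:split} and \ref{lem:renewal} concern the working model alone, and in them we drop the tildes. The parameters $\eta,m,M$ are as above. The first lemma adapts the classical two-step construction of small sets \cite{nummelin}. What matters here is that the minorization covers most blocks. Let $\mu$ be the law of $(X_0,Y_{1:M},X_M)$ and let $\Gamma_0=\pi\otimes q^{\otimes M}\otimes\pi$.

\begin{lem}\label{lem:split}
Assume (A1).
\begin{enumerate}
\item There are sets $A_0,B_0$, each of $\pi$-measure at least $1-\eta/5$, such that for $\pi$-almost every $x$,
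$$f^M(x,dz)\ge\tfrac34\,\II_{A_0}(x)\II_{B_0}(z)\pi(dz).$$
\item There are a function $s$ with values in $[0,1]$, sets $A_1,B_1$ and a constant $c_0>0$ such that
$$s\,d\mu=c_0\,\II_{A_1}(x_0,y_{1:m})\,\II_{B_1}(y_{m+1:M},x_M)\,d\Gamma_0,\qquad\mu(s<s_*)\le\eta,$$
where $s_*>0$ depends only on $\eta$, $m$ and the bound on $\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi\le1$ be the density, with respect to $\pi\otimes\pi$, of the minimum of $\pi\otimes\pi$ and the law of $(X_0,X_m)$. Then $\int(1-\psi)\,d(\pi\otimes\pi)=\beta(m)$. Put
$$
A_0=\Big\{x:\int(1-\psi(x,w))\pi(dw)\le\tfrac18\Big\},\qquad B_0=\Big\{z:\int(1-\psi(w,z))\pi(dw)\le\tfrac18\Big\}.
$$
Each complement has measure at most $8\beta(m)\le\eta/5$. The first claim follows from the inequality $uu'\ge u+u'-1$ on $[0,1]^2$.

Let $\bar g=d\Psi/d\Psi_0$. By the definition of $\omega$, for all $t,t',c>0$,
\begin{equation}\label{eq:omega}
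\Psi_0(\bar g<c)\le tc+\omega(t),\qquad\Psi(\bar g>t')\le t/t'+\omega(t).
\end{equation}
Given $\xi>0$, choose $c$ from this bound so that $\Psi_0(\bar g<c)\le\xi$. Let $\Gamma$ be the law under which the signal is unchanged and the observations are i.i.d.\ with law $q$, independently of it. The model has density $\prod_t\bar g(X_t,Y_t)$ with respect to $\Gamma$. Define
$$
a(x,y,z)=\psi(x,z)\,\Gamma\big(\bar g(X_t,Y_t)\ge c\text{ for }1\le t\le m\,\big|\,X_0=x,\,Y_{1:m}=y,\,X_m=z\big).
$$
The law of $(X_0,Y_{1:m},X_m)$ dominates $c^ma\cdot(\pi\otimes q^{\otimes m}\otimes\pi)$, and $\psi-a$ has integral at most $m\xi$ under this product measure. Put
$$
A_1=\Big\{(x,y):x\in A_0,\ \int(\psi(x,w)-a(x,y,w))\pi(dw)\le\tfrac18\Big\},
$$
and define $B_1$ symmetrically. On $A_1\times B_1$ we have $\int a(x,y,w)a(w,y',z)\pi(dw)\ge1/2$. By the Markov property, $\mu\ge c_0\II_{A_1\times B_1}\Gamma_0$ with $c_0=c^M/2$. Let $s$ be the density of this minorant with respect to $\mu$.

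It remains to bound $\mu(O)$, where $O=\{s<s_*\}$. Let $F$ be the event that $(X_0,X_M)$ belongs to $A_0\times B_0$ and to the set on which its law has density at most 2 with respect to $\pi\otimes\pi$. Then $\mu(F^c)\le16\beta(m)+2\beta(M)\le\eta/2$. Next, $\Gamma_0(O\cap(A_1\times B_1))\le s_*/c_0$, and the part of $\{x_0\in A_0,\,x_M\in B_0\}$ outside $A_1\times B_1$ has $\Gamma_0$-measure at most $16m\xi$. Hence $\Gamma(O\cap F)\le2s_*/c_0+32m\xi$, and
$$
\mu(O\cap F)\le(t')^M(2s_*/c_0+32m\xi)+M\Psi(\bar g>t').
$$
Using \eqref{eq:omega}, choose $t'$ so that the last term is at most $\eta/4$. Then choose $\xi$, which fixes $c_0$, and finally $s_*$, so that the first term is at most $\eta/4$.
\end{proof}

\begin{lem}\label{lem:swap}
Let $B$ be an event determined by $(i^-,i^+)$ on which $\bar S\subseteq W$. On $B$, the $\bQ_W$-law of $(Y,i^-,i^+,X_S,X'_S)$ is invariant under the exchange of $X_S$ and $X_S'$.
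\end{lem}

\begin{proof}
We may take $B=\{(i^-,i^+)=(i,i')\}$. Suppose that both indices are finite; an infinite index simply removes one of the outer parts below. Restrict the working law of one path with its coins to $\{\zeta_i=\zeta_{i'}=1\}$, and integrate out the states interior to these two blocks. By Lemma \ref{lem:split}, the transition across each of them is a function of the left state and the first $m$ observations, multiplied by a measure in the last $m$ observations and the right state. The law is therefore a product of three measures, for the left part, the segment and the right part. They involve disjoint sets of observations, so the product form survives conditioning on $Y$.

Consequently, under $\bQ$ and given $Y$ and $\zeta_i=\zeta_{i'}=\zeta'_i=\zeta'_{i'}=1$, the two segments with their interior coins are i.i.d.\ and independent of the outer parts. The remaining requirement in $B$, that there is no cut between $i$ and $i'$, is symmetric in the two segments. Finally, since $\bar S\subseteq W$, the density $D_W$ is a function of $Y$ and the outer parts of $X$. It does not affect the symmetry.
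\end{proof}

For the last lemma put $Z_i=X_{iM}$ and $\beta_M(j)=\beta(jM)$, with $\beta_M(0)=1$. By Lemma \ref{lem:split}, $f^M(x,\cdot)\ge\frac12\II_{A_0}(x)\nu$, where $\nu=\pi(\cdot|B_0)$. Let $\chi_i$ be the associated splitting variables. Given the signal they are independent, and $\chi_i=1$ with probability equal to the density of $\frac12\II_{A_0}(Z_i)\nu$ with respect to $f^M(Z_i,\cdot)$ at $Z_{i+1}$. Thus, given the past up to time $iM$, a \emph{renewal} $\chi_i=1$ occurs with probability $\frac12\II_{A_0}(Z_i)$, and then $Z_{i+1}\sim\nu$ independently of the past. Define
$$
G(j)=\PP(\chi_1=\dots=\chi_j=0),\qquad\|\gamma\|_{\lambda,N}=\lambda\sum_{j=0}^Ne^{\lambda j}\gamma(j).
$$
By ergodicity, $G(j)\to0$. The first part of the lemma is a finite-horizon version of Kendall's renewal theorem (see \cite[Ch.~15]{mt}). For geometrically ergodic chains, deviation bounds like those in the second part are known \cite{dg}.

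\begin{lem}\label{lem:renewal}
Assume (A1), and let $\lambda\in(0,1]$ and $N\ge1$.
\begin{enumerate}
\item If $\|\beta_M\|_{\lambda,N}\le1/20$, then $\|G\|_{\lambda,N}\le20\|\beta_M\|_{\lambda,N}$.
\item If $\|G\|_{\lambda,N}\le\eta^2/14$ and $\theta=(1-\eta)\lambda$, then for $j\le N$ and all $x$,
\begin{align}
\PP(\text{at least $x$ of $j$ consecutive blocks are bad})&\le(26/\eta)\,e^{-\theta(x-3\eta j)}+e^{-2\eta^2j},\label{eq:bad}\\
\beta_M(j)&\le(26/\eta)^2e^{-\theta(1-4\eta)j}+(3/4)^{\eta j}.\label{eq:back}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
We omit the subscripts on $\|\cdot\|_{\lambda,N}$. Renewals occur at rate $u=\pi(A_0)/2\in[2/5,1/2]$ and divide the chain into i.i.d.\ cycles. Let $T$ be the length of a cycle and $R(j)=\PP(T>j)$. Then $\EE T=1/u$ and $uR(j)=G(j)-G(j+1)$.

\emph{Part 1.} Let $d_0=1$ and $d_i=\PP(\chi_i=1|\chi_0=1)-u$ for $i\ge1$. Since $\nu\le2\pi$, we have $|d_i|\le\beta_M(i-1)$. Decomposing at the last renewal in $[1,j]$, first without and then with a renewal at 0,
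$$
1=G(j)+\sum_{i=1}^juR(j-i),\qquad1=R(j)+\sum_{i=1}^j(u+d_i)R(j-i).
$$
Hence $G(j)=\sum_{i=0}^jd_iR(j-i)$. Now $\lambda\sum_{i\le N}e^{\lambda i}|d_i|\le4\|\beta_M\|$, and summation by parts gives $\sum_{j\le N}e^{\lambda j}R(j)\le(1+\|G\|)/u$. So $\|G\|\le10\|\beta_M\|(1+\|G\|)$, which proves the claim.

\emph{Part 2.} We first show that, for every function $h$ with values in $[0,1]$,
\begin{equation}\label{eq:mgf}
w_j:=\EE\exp\Big\{\theta\sum_{i=1}^j(h(Z_i)-\pi(h)-\eta)\Big\}\le26/\eta,\qquad j\le N .
\end{equation}
The hypothesis is inherited by smaller $N$, so take $j=N$. We may assume $\theta N>1$ and $\pi(h)+\eta\le1$, as otherwise the bound is trivial. Each summand then has modulus at most one. For $t\ge0$ and $i=\lfloor(1-\eta)t\rfloor$ we have $\EE[T;T>t]\le\EE(T-i)^+/\eta=G(i)/(u\eta)$. Therefore
$$
\iota:=\EE[T(e^{\theta(T\wedge N)}-1)]=\int_0^N\theta e^{\theta t}\,\EE[T;T>t]\,dt\le\frac{e\|G\|}{u\eta}\le\frac\eta2,
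$$
and also $\EE[T;T>N]\le\iota$. Let $V$ be the sum of $h-\pi(h)-\eta$ over a cycle. Then $|V|\le T$, and Kac's formula gives $\EE V=-\eta/u\le-2\eta$. Since $e^{\theta V}\le1+\theta V+\theta T(e^{\theta T}-1)$,
$$
z:=\EE[e^{\theta V};T\le N]\le1+\theta(-2\eta+2\iota)\le1-\theta\eta .
$$
Moreover $\sum_{i\le N}R(i)e^{\theta i}\le1/u+\iota\le3$. Split $[1,j]$ into the part up to the first renewal, complete cycles, and a final incomplete cycle. Summing over $j$ gives
$$
\sum_{j=1}^Nw_j\le\sum_{j=1}^NG(j)e^{\theta j}+\Big(\sum_{i=1}^NuR(i-1)e^{\theta i}\Big)\frac1{1-z}\Big(\sum_{i=0}^NR(i)e^{\theta i}\Big)\le\frac{16}{\theta\eta}.
$$
As $w_j\ge e^{-\theta(N-j)}w_N$, the left side is at least $w_N(1-e^{-1})/\theta$. This proves \eqref{eq:mgf}.

For \eqref{eq:bad}, let $h$ be the conditional probability that a block is bad given its initial state, so that $\pi(h)\le\eta$. By the Azuma--Hoeffding inequality, the number of bad blocks exceeds the corresponding sum of $h$ by $\eta j$ with probability at most $e^{-2\eta^2j}$. Markov's inequality and \eqref{eq:mgf} give the other term.

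For \eqref{eq:back}, take two independent stationary split chains. By the coupling inequality, $\beta_M(j)$ is at most the probability that they have no common renewal in $[0,j-1]$. Apply \eqref{eq:mgf} to each with $h=\II_{A_0^c}$. The probability that they are simultaneously in $A_0$ fewer than $\eta j$ times is then at most $(26/\eta)^2e^{-\theta(1-4\eta)j}$. At each simultaneous visit, a common renewal has conditional probability $1/4$. This gives the second term.
\end{proof}

\section{The Critical Tolerance}\label{app:crit}

Write $r=r(n)$; in the two theorems $r\to0$. We use the following fact twice. Let $\gamma(j)\in[0,1]$ be a fixed sequence tending to zero, and let $\lambda_n\to0$. Then
\begin{equation}\label{eq:cesaro}
\gamma(j)\le e^{1-\lambda_nj}\text{ for all }j\le N_n\quad\Longrightarrow\quad\|\gamma\|_{(1-\eta)\lambda_n,N_n}\to0 .
\end{equation}
Indeed, the terms with $j\le K/\lambda_n$ contribute $o(1)$ by Ces\`aro convergence, and the others contribute at most $C_\eta e^{-\eta K}$, with $K$ arbitrary.

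\begin{proof}[Proof of Theorem \ref{th:below}]
Choose $\gamma\in(0,1)$ with $\kappa_\alpha\le(1-\gamma)r$ for large $n$. Fix $\delta\in(0,1)$, $K>0$ and $\eta\le1/10$ with
\begin{equation}\label{eq:eta}
(1-\eta)^2(1-2\sqrt\eta-3\eta)\ge1-\gamma/2 .
\end{equation}
We use the construction of Appendix \ref{app:error}, in which $M$ and $s_*$ do not depend on $n$. All estimates below hold for large $n$, uniformly in $p$, $k$ and $v$, and constants may depend on $\eta,\delta,K$. Let $N$ be the number of blocks in $S$ and put $H=\lceil\delta/(rM)\rceil$. Then $H\to\infty$ and $\delta\le rMH\le2\delta$.

\emph{Step 1: short segments.} On $\{N\le H\}$ the hull lies in $W_0=[p-(H+1)M,\,p+(H+1)M]\cap[0,k]$. The relative entropy on $W_0$ is at most $|W_0|\kappa_\alpha\le5\delta$. By \eqref{eq:key} and Pinsker's inequality, $\bP(\Phi;N\le H)\le\sqrt{10\delta}$. It remains to bound $\bP(N>H)$.

\emph{Step 2: exceptional events.} Call a set of blocks $\{-i+1,\dots,i'\}$, with $i,i'\ge0$, a \emph{run}. The blocks in $S$ form a run. We discard three events.

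The first is that $\Lambda_W>\kappa_\alpha|W|+2K$ for some interval $W$ containing $p$. Given $X$, the variables $L_t=\log(g/\tilde g)(X_t,Y_t)$ are independent with $\EE[e^{\alpha(L_t-\kappa_\alpha)}|X]\le1$. The supermartingale maximal inequality on each side of $p$ bounds the probability by $2e^{-\alpha K}$.

The second is that, in some run, more than a fraction $\sqrt\eta$ of the blocks are bad for $X$. Since $\kappa_\alpha\to0$, a block is bad with true probability at most $2\eta$. The maximal ergodic inequality bounds the probability by $4\sqrt\eta$.

The third is that some run of $j>H$ blocks contains no cut, although at least $\sqrt\eta\,j$ of its blocks are good for both paths. This has probability at most $\sum_{j>H}(j+1)(1-s_*^2)^{\sqrt\eta j}=o(1)$.

Outside the second and third events, $N>H$ implies the event
$$
F=\{N>H,\text{ and at least }(1-2\sqrt\eta)N\text{ blocks of $S$ are bad for }X'\}.
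$$

\emph{Step 3: exchange.} A \emph{grid window} is a set $[p-iHM,\,p+i'HM]\cap[0,k]$ with $i,i'\ge1$. Let $\widehat W$ be the smallest one containing $\bar S$, and let $N_W$ be the number of blocks in $W$. On $F\cap\{\widehat W=W\}$ we have $N_W>H$ and
$$
N\ge N_W':=\max\{H,N_W-2H\}\ge N_W/3 .
$$
Change measure from $\bP$ to $\bQ_W$, and then exchange the two segments by Lemma \ref{lem:swap}. As $\kappa_\alpha|W|\le(1-\gamma)rMN_W+1$, this yields
\begin{equation}\label{eq:TW}
\bP\big(F,\ \widehat W=W,\ \Lambda_W\le\kappa_\alpha|W|+2K\big)\le e^{2K+1+(1-\gamma)rMN_W}\,q_W,
\end{equation}
where $q_W$ is the working probability that at least $(1-2\sqrt\eta)N_W'$ blocks of $W$ are bad.

We bound $q_W$ in two ways. By \eqref{eq:r} and \eqref{eq:cesaro}, Lemma \ref{lem:renewal} applies with $\lambda=(1-\eta)rM$, up to $\lfloor n/M\rfloor$ blocks. Then \eqref{eq:bad}, \eqref{eq:eta} and $rMH\le2$ give
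$$
q_W\le Ce^{-(1-\gamma/2)rMN_W}.
$$
On the other hand, the event defining $q_W$ requires a fraction of bad blocks of at least $(1-2\sqrt\eta)/3\ge\eta+1/6$. The indicators of bad blocks have mean at most $\eta$, and covariance at most $\beta_M(i-1)$ at lag $i\ge1$. Since $N_W>H\to\infty$, Chebyshev's inequality gives $\sup_Wq_W\to0$.

At most $(j+2)^2$ grid windows satisfy $jH\le N_W<(j+1)H$. For these, the right side of \eqref{eq:TW} is at most $Ce^{-\gamma\delta j/2}$ by the first bound. By the second, it tends to zero for each fixed $j$. By dominated convergence, the sum of \eqref{eq:TW} over all grid windows tends to zero. We conclude that
$$
\limsup_ne_n\le\sqrt{10\delta}+2e^{-\alpha K}+4\sqrt\eta .
$$
Now let $\delta\to0$, $K\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:above}]
Fix $\eta\le1/10$ and take $M$, $A_0$, $\chi_i$ and $G$ as in Lemma \ref{lem:renewal}. These depend only on the signal. Put
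$$
\rho=\frac{1+\eta}{(1-\eta)^2(1-4\eta)},\qquad\lambda=\rho rM .
$$

\emph{Step 1: a long gap between renewals.} We claim that, for all large $n$, there is an $N\le n/M$ with $G(N)>e^{1-\lambda N}$. Suppose that this fails along a subsequence. By \eqref{eq:cesaro} and \eqref{eq:back}, $\beta_M(j)\le Ce^{-(1+\eta)rMj}$ for $j\le n/M$. Since $\beta$ is non-increasing, $\beta(\ell)\le Ce^{-(1+\eta)r\ell}$ for all $\ell\le n$. Let $\ell_n$ attain the minimum in \eqref{eq:r}, so that $\beta(\ell_n)=e^{1-r\ell_n}$. Then $\ell_n\ge1/r\to\infty$. Hence $\beta(\ell_n)\to0$ and $r\ell_n\to\infty$, which contradicts the preceding bound. This proves the claim, and necessarily $N>1/\lambda\to\infty$. Put $k=NM$.

\emph{Step 2: a long stay in a rare set.} Let
$$
A=\{x:f^i(x,A_0)<1/2\text{ for some }\ell_0\le i<\ell_0+M\}.
$$
By Markov's inequality, $\pi(A)\le3M\beta(\ell_0)$. Fix $\ell_0$ so that this is at most $\eta$. Let $F$ be the event that $X_l\notin A$ for fewer than $\eta k$ of the times $l\in[1,k]$.

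Suppose that $X_l\notin A$, and put $i=\lceil(l+\ell_0)/M\rceil$. Given the past, $\chi_i=1$ with probability at least $1/4$, and $\chi_i$ is decided by time $l+\ell_0+2M$. On $F^c$ we can select successively at least $\eta k/(\ell_0+2M)-1$ such times, spaced at least $\ell_0+2M$ apart and with $i\le N$. Therefore $G(N)\le\PP(F)+2e^{-cN}$, with $c$ independent of $n$. For large $n$ it follows that
$$
\PP(F)\ge e^{-\lambda N}=e^{-\rho rk}.
$$

\emph{Step 3: the ABC posterior.} Write $\epsilon=\epsilon_n$ and apply Lemma \ref{lem:gauss} to $Y_{1:k}$. Here
$$
\sigma^2(x)-\tilde\sigma^2(x'')=-\epsilon^2\big(\II_A(x)+\II_{A^c}(x'')\big),
$$
so \eqref{eq:K} gives $\mathcal{K}\le k(\rho r+2\eta\epsilon^4)$. Let $\bar p$ be the expected fraction of times at which the ABC posterior path is outside $A$. We have $\EE Y_l^2\le1+\epsilon^2$ and $\tilde\sigma^2=1+\epsilon^2+\epsilon^2\II_{A^c}$, so the left side of \eqref{eq:gap} is at least $\epsilon^2\bar p$. Thus
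$$
\bar p\le2(1+2\epsilon^2)\sqrt{\rho r/\epsilon^4+2\eta}.
$$
Now $r/\epsilon^4\to1/(4t^4)$, and $\epsilon\to0$ unless $t=\infty$. The upper limit in $n$ of the right side therefore tends to $t^{-2}$ as $\eta\to0$. Under the exact posterior the expected fraction of times in $A$ is $\pi(A)\le\eta$. Taking $\eta$ small and shifting time by one proves the result, with horizon $k-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
In $\mathcal{G}$, the ratio $g(x,y)/g(x',y)$ is at most $\sqrt2e^{y^2/4}$, and the laws of $Y_0$ are tight. So one bound on $\omega$ serves for all of $\mathcal{G}$ and all $\epsilon$. With $z=\epsilon^2/\sigma^2(x)\le\epsilon^2$,
$$
\log\int g^{1+\alpha}(g^\epsilon)^{-\alpha}dy=\tfrac12\big[(1+\alpha)\log(1+z)-\log(1+(1+\alpha)z)\big]\le\tfrac14\alpha(1+\alpha)z^2 .
$$
Hence $\kappa_\alpha\le(1+\alpha)\epsilon^4/4$ and $\kappa\le\epsilon^4/2$. Case 1 follows from Theorem \ref{th:main}. In case 2 with $t<1$, choose $\alpha$ with $(1+\alpha)t^4<1$ and apply Theorem \ref{th:below} to an arbitrary sequence in $\mathcal{G}$. The remaining claims follow from Theorem \ref{th:above}; a fixed $\epsilon$ corresponds to $t=\infty$.
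\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Assume $\delta\le1$. Let $X^1,X^2,\dots$ be independent stationary chains on $\{0,1\}$. At each step, $X^i$ is redrawn from the Bernoulli$(a_i)$ law with probability $a_i$, and is otherwise unchanged. Here $0<a_i\le\delta2^{-i}$ is chosen below. The chain $X=(X^i)_{i\ge1}$ lives on the countable set of finitely supported sequences. It has positive transition probabilities and an invariant law, so it is ergodic. Put $\epsilon_i=2^{-i^2}$, $\sigma^2(x)=2-\sum_i\epsilon_i^2x^i$ and $A=\{x\ne0\}$. Then $\pi(A)\le\delta$.

Apply Lemma \ref{lem:gauss} with tolerance $\epsilon_i$ and $F=\{X^i_l=1\text{ for }1\le l\le k\}$. We have $\PP(F)\ge a_i(1-a_i)^k$. Coupling all other coordinates identically in \eqref{eq:K} gives $\mathcal{K}\le\log(1/a_i)+3ka_i$. Let $m_j$ be the expected fraction of times at which coordinate $j$ of the ABC posterior path equals one. The left side of \eqref{eq:gap} is $\epsilon_i^2-\sum_j\epsilon_j^2(m_j-a_j)$.

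The Doob martingale of $\sum_lX_l^j$ has increments bounded by $1/a_j$. The Azuma--Hoeffding bound on its exponential moments, with the variational formula for relative entropy, gives $m_j-a_j\le a_j^{-1}\sqrt{2\mathcal{K}/k}$. Consequently
$$
\limsup_{k\to\infty}\ \epsilon_i^2(1-m_i)\le\Big(6+\sqrt2\sum_{j<i}a_j^{-1}\Big)\sqrt{3a_i}+\sum_{j>i}\epsilon_j^2 .
$$
Choose the $a_i$ inductively so that the first term is at most $\epsilon_i^2/i$. The second is $o(\epsilon_i^2)$, and the result follows.
\end{proof}

\subsection{Technical Result}

\begin{lem}\label{lem:gauss}
Let $g\in\mathcal{G}$, let $Y_{1:k}$ have its true law, and let $X'_{1:k}$ be drawn from the ABC posterior given $Y_{1:k}$. Let $\mathcal{K}$ be the relative entropy of the true law of $Y_{1:k}$ with respect to its ABC law. Then
\begin{equation}\label{eq:gap}
\frac1k\sum_{l=1}^k\EE[\tilde\sigma^2(X_l')-Y_l^2]\le2\|\tilde\sigma^2\|\sqrt{\mathcal{K}/k}.
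\end{equation}
If $F$ is an event of the signal, $X''$ has the law of the signal conditioned on $F$, and $X,X''$ are coupled in any way, then
\begin{equation}\label{eq:K}
\mathcal{K}\le\log\frac1{\PP(F)}+\frac12\sum_{l=1}^k\EE\big[(\sigma^2(X_l)-\tilde\sigma^2(X_l''))^2\big].
\end{equation}
\end{lem}

\begin{proof}
The law of $(X',Y)$ has relative entropy $\mathcal{K}$ with respect to the ABC joint law. If $U\sim\mathcal{N}(0,v)$ and $z\ge0$, then $\log\EE e^{z(v-U^2)}=zv-\frac12\log(1+2zv)\le z^2v^2$. The variational formula for relative entropy therefore gives
$$
z\sum_{l=1}^k\EE[\tilde\sigma^2(X_l')-Y_l^2]\le\mathcal{K}+kz^2\|\tilde\sigma^2\|^2 .
$$
Optimizing over $z$ proves \eqref{eq:gap}.

The ABC law of $Y_{1:k}$ dominates $\PP(F)$ times its conditional law given $F$. Inequality \eqref{eq:K} then follows from the joint convexity of relative entropy and the bound $\KL(\mathcal{N}(0,v)\|\mathcal{N}(0,v'))\le(v-v')^2/2$ for $v,v'\ge1$.
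\end{proof}

\end{document}
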